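# THE RANK NEEDED BY DIAGONAL-PLUS-LOW-RANK GAUSSIANS UNDER A SHARED TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One change of basis diagonalizes any two covariance matrices. For $K\ge3$ classes in dimension $m$, each class also needs a low-rank correction. The known lower bound on its rank comes from commutators and never exceeds $\lceil m/8\rceil$. We show that the least rank sufficient for almost every family is $m(1-\sqrt{2/K})+O_\alpha(1+mK^{-\alpha})$ for every $\alpha\ge1$. The error is therefore bounded whenever $K$ is at least a fixed positive power of $m$. For $K=2j^2$ we determine the rank to within two, and exactly when $2j$ divides $m-1$. The upper bound combines a Chern class computation with a staged construction, and the lower bound comes from an explicit family. For $K\ge4$ and almost every family, no invertible nonlinear transport lowers the rank. We also find the optimal constant in the commutator bound.

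## 1 INTRODUCTION

A Gaussian classifier can save parameters by sharing one transformation among all classes and restricting the class covariances in the new coordinates. Semi-tied models use diagonal covariances (Gales, 1999). The CorTG model of Anonymous (2026) uses diagonal-plus-low-rank (DPLR) covariances after a learned invertible map. The capacity of such a model depends on the rank $r$ of the low-rank term.

For affine maps, Theorem 3.4 of Anonymous (2026) gives $r\ge\lceil\kappa_{\mathrm{nc}}/8\rceil$, where $\kappa_{\mathrm{nc}}\le m$ is a commutator rank. This bound stays at or below $\lceil m/8\rceil$ however many classes there are. It does not say which rank suffices, and it does not cover nonlinear maps. Counting parameters gives another necessary condition. A count cannot give sufficiency, because the equations are real and subject to positivity constraints.

We prove lower and upper bounds that nearly coincide. Both reduce the problem to choosing $m$ vectors so that, for each class, many of them are orthogonal with respect to its precision matrix. The results are as follows.

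- **A two-sided rank law.** The least rank sufficient for almost every family is $m(1-\sqrt{2/K})+O_\alpha(1+mK^{-\alpha})$, with exact values in infinitely many cases (Theorem 3.6).
- **Nonlinear transports.** For $K\ge4$ and almost every family, arbitrary measurable bijections need the same rank as linear maps (Theorem 3.7).
- **Bounds for every family.** The denominator $8$ improves to the optimal value $6$, and an explicit upper bound holds with no exceptional set (Theorem 3.8).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

Throughout, $m,K\ge2$ and $[n]=\{1,\dots,n\}$. A *family* is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ of real positive-definite $m\times m$ matrices, with precisions $P_k=\Sigma_k^{-1}$. Vectors $a,b$ are *$P$-orthogonal* if $a^\top Pb=0$. "Almost every" refers to Lebesgue measure.

**Shared DPLR rank.** Define
$$\mathfrak S_r=\{\operatorname{Diag}(v)+UU^\top: v\in\mathbb R^m_{++},\ U\in\mathbb R^{m\times r}\}.$$
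Let $\rho(\Sigma)$ be the least $r$ for which some $B\in\mathrm{GL}(m)$ satisfies $B\Sigma_kB^\top\in\mathfrak S_r$ for all $k$. Subtracting $\lambda_{\min}(\Sigma_k)I$ from each $\Sigma_k$ shows that $\rho\le m-1$. The commutator rank of Anonymous (2026) is
$$\kappa_{\mathrm{nc}}=\max_{a,i,j}\operatorname{rank}[\Sigma_i\Sigma_a^{-1},\Sigma_j\Sigma_a^{-1}].$$

**Universal rank.** The set $\mathcal M_r=\{\Sigma:\rho(\Sigma)\le r\}$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set is null exactly when its interior is empty (Bochnak et al., 1998). Hence $\mathcal M_r$ is dense exactly when it contains almost every family. We write $r_\star(m,K)$ for the least such $r$. Equivalently, this is the least rank at which a shared affine map and DPLR covariances approximate *every* collection of $K$ nondegenerate Gaussians arbitrarily well in Kullback–Leibler divergence.

**Nonlinear rank.** Let $\rho_{\mathrm{nl}}(\Sigma)$ be the least $r$ for which there are means $\mu_k,\nu_k$, matrices $\Gamma_k\in\mathfrak S_r$, and one Borel bijection of $\mathbb R^m$ that pushes $\mathcal N(\mu_k,\Sigma_k)$ to $\mathcal N(\nu_k,\Gamma_k)$ for all $k$. Clearly $\rho_{\mathrm{nl}}\le\rho$.

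## 3 METHODOLOGY

Sections 3.1–3.3 construct DPLR representations. Section 3.4 states the resulting bounds and their converses.

### 3.1 Orthogonal Subsets

Orthogonality for a precision matrix lowers the rank needed by the corresponding covariance.

**Lemma 3.1 (Reduction to orthogonality).** *Let $a_1,\dots,a_N\in\mathbb R^m$ with $N\le m$. Suppose that for each $k$ there is a set $S_k\subseteq[N]$ of size $s$ whose vectors are nonzero and pairwise $P_k$-orthogonal. Then $\Sigma$ lies in the closure of $\mathcal M_{m-s}$.*

There are $K\binom s2$ orthogonality equations, and $m$ lines in $\mathbb R^m$ have $m(m-1)$ parameters. This suggests $s\approx m\sqrt{2/K}$. The task is to find real solutions near this threshold for every family.

### 3.2 Even Designs

For sets $T_1,\dots,T_K\subseteq[N]$, the *type* of a point $i\in[N]$ is $\tau_i=\{k:i\in T_k\}$. We call the sets an *even design* if $|\tau_i\cap\tau_j|$ is even for all $i,j$, including $i=j$.

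**Proposition 3.2 (Simultaneous orthogonality).** *Let $T_1,\dots,T_K$ be an even design on $[N]$, and let $P_1,\dots,P_K$ be positive definite. Let $V_i\subseteq\mathbb R^m$ be subspaces with*
$$\dim V_i\ge1+\sum_{k\in\tau_i}|T_k|.$$
*Then there are $a_i,b_i\in V_i$ such that, for every $k$, the $2|T_k|$ vectors $a_i,b_i$ with $i\in T_k$ are nonzero and pairwise $P_k$-orthogonal.*

Call a pair of integers $(g,t)$ with $t\ge0$ *admissible* in either of two cases:

- $K$ is even and $1\le g\le K/2$;
- $K\ge15$ is odd, $2\le g\le K/4$, and $4$ divides $t$.

**Lemma 3.3 (Existence of designs).** *For admissible $(g,t)$, there is an even design on $\lceil Kt/(2g)\rceil$ points with all $|T_k|=t$ and all $|\tau_i|\le2g$.*

### 3.3 Staged Construction

A single design reaches the parameter count when $\sqrt{K/2}$ is an integer. For other $K$ we apply several designs in turn, each in the orthogonal complements of the vectors already chosen.

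**Proposition 3.4 (Stages).** *Let $(g_1,t_1),\dots,(g_q,t_q)$ be admissible, and suppose that*
$$2g_i\Big(t_i+2\sum_{j<i}t_j\Big)\le m-1\quad(i\in[q]),\qquad 2\sum_{i=1}^q\Big\lceil\frac{Kt_i}{2g_i}\Big\rceil\le m.\tag{1}$$
*Then $r_\star(m,K)\le m-2\sum_it_i$.*

Suppose each class has about $\lambda_im$ vectors after stage $i$. The first constraint in Eq. (1) is then tight to leading order when $\lambda_{i-1}+\lambda_i=1/g_i$. Thus $\lambda_q$ is an alternating sum of unit fractions, which we need to bring close to $\sqrt{2/K}$.

**Lemma 3.5 (Schedules).** *For every integer $\alpha\ge1$ there are $q$ and $K_0$ with the following property. For each $K\ge K_0$, there are reals $0=\lambda_0<\dots<\lambda_q$ and integers $2\le g_i\le K/4$ such that*
$$\lambda_{i-1}+\lambda_i=\frac1{g_i}\quad(i\in[q]),\qquad \sqrt{2/K}-K^{-\alpha}\le\lambda_q\le\sqrt{2/K}.$$

### 3.4 Theoretical Analysis

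Define the integers
$$s_+=\max\{s\le m:Ks(s-1)\le2m(m-1)\},$$
$$s_0=\max\{s\le m:Ks(s+1)\le2m(m+K-1)\}.$$

**Theorem 3.6 (Rank law).** *Let $m,K\ge2$.*

*(a) A nonempty open set of families satisfies $\rho\ge m-s_+$. Consequently,*
$$r_\star(m,K)\ge m-s_+>m\big(1-\sqrt{2/K}\big)-1.$$

*(b) For every $\alpha\ge1$ there is $C_\alpha$, independent of $m$ and $K$, such that*
$$r_\star(m,K)\le m\big(1-\sqrt{2/K}\big)+C_\alpha\big(1+mK^{-\alpha}\big).$$

*(c) If $j$ is a positive integer and $K\le2j^2$, then $r_\star\le m-2\lfloor(m-1)/(2j)\rfloor$. If $K=2j^2$ with $j\ge2$, then*
$$m-\Big\lceil\frac{m-1}{j}\Big\rceil\le r_\star(m,K)\le m-2\Big\lfloor\frac{m-1}{2j}\Big\rfloor .$$
*These bounds differ by at most two, and they agree when $2j$ divides $m-1$.*

*(d) If $K>m(m-1)$, then $r_\star(m,K)=m-1$.*

For $K=2$ the leading term vanishes, in agreement with the classical value $r_\star=0$. For each $\epsilon>0$, parts (a) and (b) give $r_\star=m(1-\sqrt{2/K})+O_\epsilon(1)$ throughout the range $K\ge m^\epsilon$.

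The next result shows that a large rank is needed by almost every family, even under a nonlinear transport.

**Theorem 3.7 (Nonlinear transports).** *If $K\ge3$, almost every family satisfies*
$$\rho(\Sigma)\ge\rho_{\mathrm{nl}}(\Sigma)\ge m-s_0\ge m\big(1-\sqrt{2/K}\big)-\sqrt{K/2}.$$
*If $K\ge4$, almost every family satisfies $\rho_{\mathrm{nl}}(\Sigma)=\rho(\Sigma)$.*

Our last result has no exceptional set.

**Theorem 3.8 (Bounds for every family).** *Every family satisfies*
$$\Big\lceil\frac{\kappa_{\mathrm{nc}}}{6}\Big\rceil\le\rho(\Sigma)\le m-2\Big\lfloor\frac{m-1}{2\lceil\sqrt K\,\rceil}\Big\rfloor,$$
*and the upper bound is achieved with an orthogonal $B$. For all $K\ge3$ and $0\le2c\le m$, some family has $\kappa_{\mathrm{nc}}=2c$ and attains the lower bound.*

## 4 NUMERICAL COMPARISON

Table 1 evaluates the bounds. Its first four rows use the dimensions and class counts of benchmarks in Anonymous (2026). The entries concern Gaussian families of these sizes and are not fitted to data.

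**Table 1:** Rank bounds. The third column is the cap $\lceil m/8\rceil$ on the earlier lower bound.

| Size taken from | $(m,K)$ | Earlier bound, at most | Almost every family needs at least | $r_\star$ |
|---|---|---|---|---|
| Pavia University | $(10,6)$ | 2 | 4 | 4 to 6 |
| Indian Pines | $(10,12)$ | 2 | 5 | 6 to 8 |
| Salinas | $(10,17)$ | 2 | 5 | 7 to 8 |
| BreizhCrops | $(78,6)$ | 10 | 33 | 33 to 36 |
| $10\times10$ correlations | $(45,8)$ | 6 | 22 | **23** |
| $22\times22$ correlations | $(231,50)$ | 29 | 181 | **185** |

The upper bound $36$ uses Proposition 3.4 with the stages $(3,12)$ and $(1,9)$. The other upper bounds use Theorem 3.6(c).

## 5 CONCLUSION

For a typical family of $K$ covariances in high dimension, a shared transformation saves about $m\sqrt{2/K}$ factors per class. For $K\ge4$, an exact nonlinear transport saves no more.

Two questions remain open. For a fixed $K$ that is not twice a square, we determine the coefficient of $m$ only to within $C_\alpha K^{-\alpha}$, and we have not optimized $C_\alpha$. The existence proof is also topological, so it does not provide an efficient algorithm.

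## A RELATED WORK

**Structured covariances.** Shared transformations and factor models have long been used in speech recognition (Gales, 1999; Rosti & Gales, 2004). For one matrix in a fixed basis, Ledermann (1937) gave the parameter count, and Guttman (1958) showed that it need not suffice. Our integer $s_0$ adapts Ledermann's count. The closest result we know for a learned basis is Theorem 3.4 of Anonymous (2026).

**Commutator bounds.** Strassen (1983) bounded tensor rank using commutator rank, and related inequalities hold for commuting extensions (Degani et al., 2004; Koiran, 2020). The lower bound in Theorem 3.8 is a direct application of Strassen's block matrix.

**Simultaneous orthogonality.** Blagojević & Karasev (2010) use characteristic classes modulo two to find $s$ vectors orthogonal for $w$ forms. Their general explicit condition is $w(s-1)<m$, and they give finer cohomological criteria. For positive-definite bilinear forms and even $w,s$, Proposition 3.2 needs only $ws/2<m$. It also allows a different subset for each form. When all subsets coincide, its Chern number is a multiple of the constant term of Dyson (1962). That constant term appears in topological arguments of Karasev & Petrov (2012) and Musin (2026). The proof of Lemma 3.5 follows the Fourier method of Davenport & Heilbronn (1946).

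**Nonlinear maps of Gaussians.** Parthasarathy (2013) and Anonymous (2026, Theorem B.12) treat classes with a common covariance. We use the Hellinger transform from the comparison of experiments (Torgersen, 1991) to pass to determinantal polynomials. Generic finiteness of their symmetric presentations is known (Brassil & Reichstein, 2020), and the description of linear determinant preservers goes back to Frobenius. We claim no novelty for these algebraic facts, and we prove the real versions that we need.

## B PROOFS OF FORMAL RESULTS

### B.1 Reduction to orthogonality (Lemma 3.1)

*Proof.* Let $A$ be the $m\times m$ matrix with columns $a_i$, padded with zero columns. Let $D_k$ be diagonal, with entry $1/(a_i^\top P_ka_i)$ for $i\in S_k$ and zero elsewhere. Then $P_k^{1/2}AD_kA^\top P_k^{1/2}$ is an orthogonal projector of rank $s$. Hence
$$\Sigma_k=AD_kA^\top+U_kU_k^\top,\qquad U_k\in\mathbb R^{m\times(m-s)}.\tag{2}$$
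Replace $A$ by $A+\epsilon I$ and $D_k$ by $D_k+\epsilon I$ on the right side. For small $\epsilon>0$, the resulting family lies in $\mathcal M_{m-s}$, with $B=(A+\epsilon I)^{-1}$. It tends to $\Sigma$ as $\epsilon\to0$. □

### B.2 Simultaneous orthogonality (Proposition 3.2)

*Proof.* Put $c_{ij}=|\tau_i\cap\tau_j|$ and $e_i=\sum_jc_{ij}=\sum_{k\in\tau_i}|T_k|$. Shrink $V_i$ so that $\dim V_i=e_i+1$. We seek nonzero $z_i\in V_i\otimes\mathbb C$ such that, for every $k$,
$$z_i^\top P_kz_i=0\quad(i\in T_k),\qquad z_i^\top P_kz_j=z_i^\top P_k\bar z_j=0\quad(i<j\text{ in }T_k).\tag{3}$$

Let $X=\prod_i\mathbb P(V_i\otimes\mathbb C)$. Let $L_i$ be the tautological line bundle of the $i$th factor, and put $x_i=c_1(L_i^*)$. Then
$$H^*(X;\mathbb Z)=\mathbb Z[x_1,\dots,x_N]/(x_1^{e_1+1},\dots,x_N^{e_N+1}).$$
The three kinds of expressions in Eq. (3) are continuous sections of $L_i^*\otimes L_i^*$, $L_i^*\otimes L_j^*$, and $L_i^*\otimes\bar L_j^*$. These bundles have first Chern classes $2x_i$, $x_i+x_j$, and $x_i-x_j$. The direct sum of all the bundles therefore has top Chern class
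$$\prod_i(2x_i)^{c_{ii}}\prod_{i<j}(x_i^2-x_j^2)^{c_{ij}}.$$

The coefficient of $\prod_ix_i^{e_i}$ in this polynomial is $2^{\sum_ic_{ii}}$ times the constant term of $\prod_{i<j}(x_i/x_j-x_j/x_i)^{c_{ij}}$. That constant term equals
$$\frac1{(2\pi)^N}\int_{[0,2\pi]^N}\prod_{i<j}\big(2\sqrt{-1}\,\sin(\vartheta_i-\vartheta_j)\big)^{c_{ij}}\,d\vartheta .$$
Every $c_{ij}$ is even, so the integrand is real, has constant sign, and is not identically zero. The top Chern class is thus nonzero. It equals the Euler class, which vanishes for any bundle with a nowhere-zero section (Milnor & Stasheff, 1974). Hence Eq. (3) has a solution.

Write $z_i=a_i+\sqrt{-1}\,b_i$. For $i\in T_k$, the first equation gives $a_i^\top P_kb_i=0$ and $a_i^\top P_ka_i=b_i^\top P_kb_i$. Both vectors are nonzero, since $z_i\ne0$ and $P_k\succ0$. The other two equations show that $a_i$ and $b_i$ are $P_k$-orthogonal to $a_j$ and $b_j$. □

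### B.3 Existence of designs (Lemma 3.3)

*Proof.* We construct the types of $N=\lceil Kt/(2g)\rceil$ points.

Suppose $K$ is even. Split the classes into $K/2$ pairs and list these pairs cyclically $t$ times. Give each point in turn the next $g$ pairs, until the list ends. No point receives a pair twice, since $g\le K/2$. Every type is a union of pairs, so all intersections are even.

Suppose $K$ is odd. Identify seven classes with the points of the Fano plane. The seven complements of lines have size four, any two distinct ones meet in two classes, and each class lies in four of them. Take $t/4$ copies of each complement and assign them to distinct points. This is possible because $N\ge2t\ge7t/4$.

Split the remaining classes into pairs and list the pairs cyclically $t$ times. Fill each type in turn from this list up to size $2g$, until the list ends. There is enough room, since $2gN-7t\ge(K-7)t$. No pair repeats within a type, since $g\le K/4\le(K-7)/2$. Intersections are even on both parts of $[K]$. □

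### B.4 Stages (Proposition 3.4)

*Proof.* Fix any family. Suppose that before stage $i$ each class $k$ has been assigned $2l$ nonzero, pairwise $P_k$-orthogonal vectors, where $l=\sum_{j<i}t_j$. Take the design of Lemma 3.3 for $(g_i,t_i)$.

For each point $p$, let $V_p$ consist of the vectors that, for every $k\in\tau_p$, are $P_k$-orthogonal to the vectors already assigned to class $k$. By Eq. (1),
$$\dim V_p\ge m-4g_il\ge1+2g_it_i.$$
Proposition 3.2 now adds $2t_i$ vectors to each class and preserves orthogonality. It uses $2\lceil Kt_i/(2g_i)\rceil$ new vectors in total.

After all stages we have used at most $m$ vectors. Lemma 3.1 applies with $s=2\sum_it_i$, so $\mathcal M_{m-s}$ is dense. □

### B.5 Schedules (Lemma 3.5)

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. We use two classical estimates for a smooth real function $f$ on an interval of length $M\ge1$. The sums run over the integers in the interval.

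- **Kusmin–Landau** (Graham & Kolesnik, 1991, Theorem 2.1). If $f'$ is monotone and stays at distance at least $\mu>0$ from the integers, then $\sum e(f(n))=O(1/\mu)$.
- **Van der Corput** (Titchmarsh, 1986, Theorems 5.9, 5.11, 5.13). If $d\ge2$, $Q=2^{d-1}$, and $0<\mu\le|f^{(d)}|\le h\mu$, then
$$\sum e(f(n))=O_{d,h}\big(M\mu^{1/(2Q-2)}+M^{1-2/Q}\mu^{-1/(2Q-2)}\big).$$

*Proof.* Put $\eta=2^{-2\alpha-2}$. Fix an integer $p>2\alpha/\eta$, and set $H=4p+2$ and $q=p+1$. All implied constants below depend only on $\alpha$, and $K$ is large.

**Random denominators.** For $i\in[p]$, choose $g_i$ independently and uniformly among the positive integers satisfying
$$|K/g_i-(2i-1)H|\le2.$$
These integers fill an interval of length $\asymp K$. They satisfy $g_i\asymp K$ and $2\le g_i\le K/4$.

Define $\lambda_0=0$ and $\lambda_i=1/g_i-\lambda_{i-1}$. Induction gives $|K\lambda_i-iH|\le2i$, so $\lambda_0<\dots<\lambda_p$ for every outcome. Let
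$$Z=K\lambda_p=\sum_{i=1}^p(-1)^{p-i}K/g_i.$$
As $K\to\infty$, each $K/g_i$ converges in law to the reciprocal of a uniform variable. This limit has a bounded density that is positive on the open interval of radius $2$ about $(2i-1)H$. Hence $Z$ converges in law to a variable with a continuous density $\psi$ that is positive on $(pH-2p,pH+2p)$. In particular, $\psi$ is bounded below by a positive constant on $J=[pH,pH+3]$.

**Characteristic functions.** Put $\varphi_i(\theta)=\mathbb E\,e(\theta K/g_i)$. On the range of $g_i$, the function $f(x)=\theta K/x$ has $|f^{(d)}|\asymp|\theta|K^{-d}$ for $1\le d\le2\alpha+1$. For a small constant $c>0$, the Kusmin–Landau estimate gives
$$\varphi_i(\theta)=O\big(\min(1,|\theta|^{-1})\big)\qquad(|\theta|\le cK).\tag{4}$$

Let $R=K^{2\alpha}$. If $cK\le|\theta|\le R$, choose $2\le d\le2\alpha+1$ with $K^{-3/2}\le|\theta|K^{-d}\le K^{-1/2}$. Van der Corput's estimate gives
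$$\varphi_i(\theta)=O\big(K^{-1/(4Q-4)}+K^{-2/Q+3/(4Q-4)}\big)=O(K^{-\eta}).\tag{5}$$
The last step uses $1/(Q-1)\le2/Q$ and $Q\le2^{2\alpha}$.

**Approximating a target.** The Fejér kernel is
$$F_R(u)=\int_{-R}^R\Big(1-\frac{|\theta|}R\Big)e(\theta u)\,d\theta=\frac{\sin^2(\pi Ru)}{\pi^2Ru^2}.$$
By independence,
$$\mathbb E\,F_R(Z-x)=\int_{-R}^R\Big(1-\frac{|\theta|}R\Big)e(-\theta x)\prod_{i=1}^p\varphi_i\big((-1)^{p-i}\theta\big)\,d\theta .$$
By Eq. (5), the range $|\theta|>cK$ contributes $O(K^{2\alpha-p\eta})=o(1)$. By Eq. (4), dominated convergence, and Fourier inversion, the rest tends to $\psi(x)$ uniformly in $x$.

So for every $x\in J$, some outcome makes $F_R(Z-x)$ at least a fixed positive constant. For that outcome,
$$|Z-x|=O(R^{-1/2})=O(K^{-\alpha}).\tag{6}$$

**The last stage.** Put $y=\sqrt{2/K}-K^{-\alpha}/2$ and $g_q=\lfloor(y+pH/K)^{-1}\rfloor$. Then $g_q\sim\sqrt{K/2}$, so $2\le g_q\le K/4$. The number $x=K(1/g_q-y)$ satisfies
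$$pH\le x\le pH+\frac K{g_q(g_q+1)}\le pH+3.$$
Choose an outcome satisfying Eq. (6) for this $x$, and put $\lambda_q=1/g_q-\lambda_p$. Then $|\lambda_q-y|=|x-Z|/K\le K^{-\alpha}/2$. Finally, $\lambda_q>\lambda_p$ because $\lambda_p=O(1/K)$. □

### B.6 Rank law (Theorem 3.6)

*Proof of (a).* If $s_+=m$, the bound $\rho\ge m-s_+$ is trivial. Otherwise put $s=s_++1\le m$, so that $K\binom s2>m(m-1)$.

**A closed necessary condition.** We claim that every family in the closure of $\mathcal M_{m-s}$ admits unit vectors $a_1,\dots,a_m$ and sets $S_k\subseteq[m]$ of size $s$ with
$$\det\big(a_i^\top P_ka_j\big)_{i,j\in S_k}\ge\binom ms^{-1}\prod_{i\in S_k}a_i^\top P_ka_i\qquad(k\in[K]).\tag{7}$$
By compactness of the sphere, it suffices to treat $\Sigma\in\mathcal M_{m-s}$. Write it as in Eq. (2), with $D_k\succ0$ and with $A$ invertible and having unit columns $a_i$. The matrix $H_k=D_k^{1/2}A^\top P_kAD_k^{1/2}$ has the same eigenvalues as
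$$P_k^{1/2}AD_kA^\top P_k^{1/2}=I-P_k^{1/2}U_kU_k^\top P_k^{1/2}.$$
These lie in $(0,1]$, and at least $s$ of them equal $1$. So the principal $s\times s$ minors of $H_k$ sum to at least $1$, and one of them is at least $\binom ms^{-1}$. The diagonal entries of $H_k$ are at most $1$. Dividing that minor by the product of its diagonal entries cancels $D_k$ and gives Eq. (7).

**An explicit family.** Choose $Km$ vectors $v_{kj}\in\mathbb R^m$, for $k\in[K]$ and $j\in[m]$, such that any $m$ of them are independent. Distinct points on the curve $(1,x,\dots,x^{m-1})$ will do. Let $G_k(\epsilon)$ have rows $\epsilon^jv_{kj}^\top$, and put $P_k(\epsilon)=G_k(\epsilon)^\top G_k(\epsilon)$.

Suppose Eq. (7) can be satisfied along a sequence $\epsilon\downarrow0$. Pass to a subsequence on which the sets $S_k$ are fixed and
$$a_i(\epsilon)\to a_i^0,\qquad \frac{G_k(\epsilon)a_i(\epsilon)}{\|G_k(\epsilon)a_i(\epsilon)\|}\to u_{ki}.$$
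By Eq. (7), the vectors $u_{ki}$ with $i\in S_k$ are linearly independent.

Let $e_{ki}$ be the largest $e\ge0$ such that $a_i^0$ is orthogonal to $v_{k1},\dots,v_{ke}$. A unit vector is orthogonal to at most $m-1$ of the vectors $v_{kj}$, so
$$\sum_ke_{ki}\le m-1\qquad(i\in[m]).\tag{8}$$
Coordinate $e_{ki}+1$ of $G_k(\epsilon)a_i(\epsilon)$ has exact order $\epsilon^{e_{ki}+1}$, and all later coordinates are $O(\epsilon^{e_{ki}+2})$. Thus $u_{ki}$ is supported on the first $e_{ki}+1$ coordinates.

By independence, the $j$th smallest of the numbers $e_{ki}$ with $i\in S_k$ is at least $j-1$. Hence $\sum_{i\in S_k}e_{ki}\ge\binom s2$. Summing over $k$ and using Eq. (8) gives $K\binom s2\le m(m-1)$, a contradiction.

For small $\epsilon$, this family therefore lies outside the closure of $\mathcal M_{m-s}$. A neighborhood of it satisfies $\rho\ge m-s+1=m-s_+$. The last inequality in (a) follows from $(s_+-1)^2\le s_+(s_+-1)<2m^2/K$. □

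*Proof of (b).* We may take $\alpha$ to be an integer. Let $q$ and $K_0\ge15$ come from Lemma 3.5. If $K<K_0$ or $m\le2q$, the claim follows from $r_\star\le m$ once $C_\alpha\ge\max(K_0^\alpha,2q)$.

Otherwise set
$$n=m-2q,\qquad\delta_i=\lambda_i-\lambda_{i-1},\qquad t_i=4\lfloor n\delta_i/8\rfloor .$$
Each $(g_i,t_i)$ is admissible, and $n\delta_i-8\le2t_i\le n\delta_i$. The first condition in Eq. (1) holds because
$$2g_i\Big(t_i+2\sum_{j<i}t_j\Big)\le g_in(\lambda_{i-1}+\lambda_i)=n\le m-1.$$
For the second condition, the sum telescopes:
$$2\sum_i\Big\lceil\frac{Kt_i}{2g_i}\Big\rceil\le2q+\frac{Kn}2\sum_i(\lambda_i^2-\lambda_{i-1}^2)=2q+\frac{Kn\lambda_q^2}2\le m.$$
Proposition 3.4 gives
$$m-r_\star\ge n\lambda_q-8q\ge m\sqrt{2/K}-mK^{-\alpha}-10q.\qquad\square$$

*Proof of (c) and (d).* Adding classes cannot decrease $r_\star$, so assume $K=2j^2$. The single stage $g=j$, $t=\lfloor(m-1)/(2j)\rfloor$ satisfies Eq. (1) and gives the upper bound.

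If $j\ge2$ and $s\ge1+(m-1)/j$, then
$$j^2s(s-1)\ge(m-1+j)(m-1)>m(m-1).$$
Thus $s_+\le\lceil(m-1)/j\rceil$, and (a) gives the lower bound.

If $K>m(m-1)$, then $s_+=1$. Part (d) follows from (a) and $\rho\le m-1$. □

### B.7 Nonlinear transports (Theorem 3.7)

*Proof.* We first treat linear maps, and then show that a nonlinear map preserves a polynomial that nearly determines the family.

**Step 1: counting dimensions.** Put $r=m-s$. The set $\mathfrak S_r$ has dimension at most $m+\binom{m+1}2-\binom{s+1}2$. It is invariant under invertible diagonal congruence, so we may require $B^{-1}$ to have unit columns. Hence
$$\dim\mathcal M_r\le m(m-1)+K\Big(m+\binom{m+1}2-\binom{s+1}2\Big).$$
For $s>s_0$ this is less than $K\binom{m+1}2$, so $\mathcal M_r$ is null. Also,
$$s_0^2\le2m^2/K+2m\le\big(m\sqrt{2/K}+\sqrt{K/2}\big)^2,$$
which gives the last inequality in the theorem.

**Step 2: an invariant of the transport.** Suppose a Borel bijection sends $\mathcal N(\mu_k,P_k^{-1})$ to $\mathcal N(\nu_k,Q_k^{-1})$ for all $k$. Its inverse is also Borel. For $u$ in the open probability simplex, consider the Hellinger transform $\int\prod_kp_k^{u_k}$ of the class densities. It does not depend on the dominating measure, so the bijection preserves it.

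Write $P(u)=\sum_ku_kP_k$ and $b(u)=\sum_ku_kP_k\mu_k$. Gaussian integration gives
$$-2\log\int\prod_kp_k^{u_k}=\log\det P(u)+\sum_ku_k\big(\mu_k^\top P_k\mu_k-\log\det P_k\big)-b(u)^\top P(u)^{-1}b(u).$$
Along any segment in the simplex, the rational function $R=\det P(u)/\det Q(u)$ is therefore the exponential of a rational function $S$. Then $R'/R=S'$ has zero residue at every complex point. So $R$ has no zeros or poles and is constant. By homogeneity, $\det P(u)$ and $\det Q(u)$ are proportional polynomials.

**Step 3: normalization.** Let $\mathrm{Sym}$ be the space of real symmetric $m\times m$ matrices. Let $W$ be the space of pairs $w=(X,Y)$ with $X$ diagonal and $Y\in\mathrm{Sym}$. Every precision tuple is congruent to a *normalized* tuple $(I,X,Y,P_4,\dots,P_K)$. After normalizing both tuples, the coefficient of $u_1^m$ shows that
$$\det P(u)=\det Q(u).\tag{9}$$

We use a standard fact about polynomial maps between real spaces of equal dimension. If the Jacobian determinant is not identically zero, then images and preimages of null sets are null.

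This applies to the map
$$\Pi(G,w)=(GG^\top,\ GXG^\top,\ GYG^\top).$$
Both spaces have dimension $3m(m+1)/2$. The differential is onto at $G=I$ when $X$ has distinct diagonal entries. Indeed, symmetric variations of $G$ control the first component, skew variations control the off-diagonal part of the second, and variations of $w$ control the rest. The same holds after appending $P_k\mapsto GP_kG^\top$ for $k\ge4$. Thus a congruence-invariant set of precision tuples is null exactly when its normalized part is null in $W\times\mathrm{Sym}^{K-3}$.

**Step 4: the first three classes.** Define
$$F(w)=\det(u_1I+u_2X+u_3Y),\qquad\Lambda_w(Z)=\operatorname{tr}\big(\operatorname{adj}(u_1I+u_2X+u_3Y)\,Z\big).$$
The map $F$ takes $W$ to the ternary forms of degree $m$ whose $u_1^m$ coefficient is $1$. Both spaces have dimension $m(m+3)/2$. The linear map $\Lambda_w$ takes $\mathrm{Sym}$ to the ternary forms of degree $m-1$, and these two spaces also have equal dimension.

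Call $w$ *good* if $X$ has distinct diagonal entries and $\Lambda_w$ is invertible. To see that good points exist, take $X=\operatorname{Diag}(1,\dots,m)$. Let $Y$ have diagonal entries $1^2,\dots,m^2$ and all other entries $\epsilon$. Put $\ell_0=u_3$ and $\ell_i=u_1+iu_2+i^2u_3$. Any three of $\ell_0,\dots,\ell_m$ are independent. The products
$$f_{ij}=\prod_{l\in\{0,\dots,m\}\setminus\{i,j\}}\ell_l\qquad(0\le i<j\le m)$$
are therefore independent, as evaluation at the points $\ell_i=\ell_j=0$ shows. The adjugate has diagonal entries $f_{0i}+O(\epsilon)$ and off-diagonal entries $-\epsilon f_{ij}+O(\epsilon^2)$. So $w$ is good for small $\epsilon\ne0$. The set $W_{\mathrm{bad}}$ of points that are not good is a proper algebraic subset.

At a good point, the differential of $(Z_1,Z_2,Z_3)\mapsto\det\sum_{k\le3}u_kZ_k$ at $(I,X,Y)$ is $\sum_{k\le3}u_k\Lambda_w(\dot Z_k)$. It maps onto all ternary forms of degree $m$. Composing with $\Pi$ gives the map $\det(G)^2F(w)$, whose differential is thus also onto. Hence the image of $DF_w$ has codimension at most one among all forms of degree $m$, and $DF_w$ is invertible.

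**Step 5: the case $K=3$.** Let $r<m-s_0$, and let $M'\subseteq W$ be the set of normalized precision tuples of families in $\mathcal M_r$. It is null by Steps 1 and 3. By Eq. (9), the normalized precision tuples of families with $\rho_{\mathrm{nl}}\le r$ lie in $F^{-1}(F(M'))$. This set is null by Step 4, which proves the theorem for $K=3$.

**Step 6: the case $K\ge4$.** Fix $w$ outside the null set $F^{-1}(F(W_{\mathrm{bad}}))$. The fiber of $F$ through $w$ consists of good points. It is a discrete real algebraic set, so it is finite.

For each $w'$ in this fiber, put $\Phi_{w'}=\Lambda_{w'}^{-1}\Lambda_w$. Differentiating $F(w)=F(w')$ in $u_1$ shows that $\Phi_{w'}(I)=I$. Suppose normalized tuples $P$ and $Q$ begin with $w$ and $w'$ and satisfy Eq. (9). Differentiating in $u_k$ at $u_4=\dots=u_K=0$ gives
$$Q_k=\Phi_{w'}(P_k)\qquad(k\in[K]).$$
The coefficient of $u_4^m$ gives $\det\Phi_{w'}(P_4)=\det P_4$. There are finitely many $w'$. So for almost every $P_4$, this equality forces $\det\Phi_{w'}(Z)=\det Z$ for all $Z\in\mathrm{Sym}$.

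Such a map $\Phi$ fixes $I$ and preserves determinants, so it preserves eigenvalues. It therefore preserves the trace inner product and maps rank-one projectors to rank-one projectors. After an orthogonal conjugation it fixes each coordinate projector, and hence it preserves diagonals. For every $v$ we then have $\Phi(vv^\top)=Ovv^\top O$ for some diagonal sign matrix $O$. Since $\mathbb R^m$ is not a finite union of proper algebraic subsets, one $O$ works for all $v$. Thus $\Phi$ is a congruence.

Consider the normalized tuples that satisfy Eq. (9) with some noncongruent normalized tuple. They form a semialgebraic set, which is null by the above and Fubini's theorem. For almost every family, every Gaussian image therefore has a covariance tuple congruent to $\Sigma$. This gives $\rho_{\mathrm{nl}}=\rho$, and Step 1 gives the lower bound. □

### B.8 Bounds for every family (Theorem 3.8)

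*Proof.* **Lower bound.** Let $\Gamma_k=B\Sigma_kB^\top=D_k+U_kU_k^\top$, with $D_k$ diagonal and $\operatorname{rank}U_k\le r$. Following Strassen (1983), form
$$\mathcal L=\begin{pmatrix}0&\Gamma_a&-\Gamma_i\\-\Gamma_a&0&\Gamma_j\\\Gamma_i&-\Gamma_j&0\end{pmatrix}.$$
The Schur complement of its leading $2m\times2m$ block is $\Gamma_i\Gamma_a^{-1}\Gamma_j-\Gamma_j\Gamma_a^{-1}\Gamma_i$. Hence
$$\operatorname{rank}\mathcal L=2m+\operatorname{rank}[\Sigma_i\Sigma_a^{-1},\Sigma_j\Sigma_a^{-1}].$$
After permuting coordinates, the diagonal terms contribute a direct sum of $m$ skew-symmetric $3\times3$ matrices, which has rank at most $2m$. Each of the three low-rank terms contributes rank at most $2r$. Thus $\kappa_{\mathrm{nc}}\le6r$.

**Sharpness.** The $2\times2$ matrices $I$, $\operatorname{Diag}(1,2)$, and $I+\mathbf 1\mathbf 1^\top$ are linearly independent. After whitening by any one of them, the other two cannot commute, since otherwise all three would be diagonal in one basis. Their commutator is nonzero and skew-symmetric, so it has rank two.

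Take a direct sum of $c$ such triples, giving the nondiagonal matrix to the three classes in rotation. Pad with identity blocks to reach dimension $m$, and repeat classes to reach $K$. Then $\kappa_{\mathrm{nc}}=2c$, while $B=I$ gives $\rho\le\lceil c/3\rceil=\lceil\kappa_{\mathrm{nc}}/6\rceil$.

**Upper bound.** Put $j=\lceil\sqrt K\,\rceil$ and $t=\lfloor(m-1)/(2j)\rfloor$. Repeat classes so that $K=j^2$, and split them into groups of sizes $2(j-i)-1$ for $i=0,\dots,j-1$. Choose $\epsilon>0$ such that every $\Sigma_k-\epsilon I$ is positive definite.

Process the groups in order. At step $i$, the Euclidean orthogonal complement of the $2it$ vectors already chosen has dimension
$$m-2it\ge1+2(j-i)t.$$
Apply Proposition 3.2 in this complement to the forms $(\Sigma_k-\epsilon I)^{-1}$ of group $i$ together with $I$, taking every set to be $[t]$. There are $2(j-i)$ forms, so the design is even. We obtain $2t$ further vectors that are orthogonal for all these forms.

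Normalize all the chosen vectors and complete them to an orthogonal matrix $A$. Applying Eq. (2) to $\Sigma_k-\epsilon I$ with $s=2t$ gives
$$A^\top\Sigma_kA=(D_k+\epsilon I)+(A^\top U_k)(A^\top U_k)^\top\in\mathfrak S_{m-2t}.\qquad\square$$
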